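# The Size of n-ary Node Selecting Tree Transducers Consistent with Completely Annotated Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an $n$-ary node selecting tree transducer ($n$-NSTT) must be in order to agree with a sample of completely annotated examples. The alphabet and the arity are fixed, and size counts states and rules. For $n\ge2$ and samples of size $M$, the smallest consistent deterministic $n$-NSTT has worst-case size $\Theta(M^2/\log M)$. Hence no learner that writes out such an automaton runs in time $O(M^{2-\varepsilon})$, even for queries with linearly many answers. The worst-case number of states is only $M^{3/2+o(1)}$. For $n\ge4$, the worst-case size of the smallest consistent unambiguous $n$-NSTT is also $M^{3/2+o(1)}$, and unrestricted nondeterminism does not lower this exponent.

## 1 Introduction

Wrappers for Web information extraction select tuples of nodes in trees. Lemay, Niehren and Gilleron [7] infer such $n$-ary queries from *completely annotated examples*, that is, from trees $t$ given with their whole answer set $q(t)$. Their hypotheses are deterministic $n$-NSTTs, tree automata that accept one annotated copy of $t$ per answer. Their learning model requires a consistent hypothesis on every sample. We ask what this requirement costs, whichever algorithm is used. Let $M$ be the size of the sample.

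For $n=0$ the cost is linear, since one state for each subtree of the sample is enough.

For $n=1$ it is still linear if queries are represented by the functional automata of [4], which read all answers on a single copy of the tree. These automata are not expressive enough for larger arities [8].

For $n$-NSTTs, the algorithm of [7] starts from an automaton that accepts exactly the annotated copies. This automaton has size $O(M^2)$. The experiments of [7] find it larger than its functional counterpart, while the complexity analysis there takes it to be of linear size. One may hope that the overhead disappears when states are merged, or with a different algorithm. We show that it does not, and we find the worst case for three measures.

**Deterministic size** For $n\ge2$ it is $\Theta(M^2/\log M)$. For $n=1$ it is already $\Omega(M^2/\log^3M)$.

**Deterministic states** For $n\ge2$ their number is $M^{3/2+o(1)}$.

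**Unambiguous size** For $n\ge4$ it is $M^{3/2+o(1)}$. The upper bound holds for every fixed $n$, and the lower bound holds for nondeterministic automata too.

Thus the $O(M^2)$ bound can be improved by a logarithmic factor and, for $n\geq 2$, by no more. The algorithm of [7] remains polynomial, but no change to it can achieve linear size. Unambiguous $n$-NSTTs, to which the enumeration algorithm of [7] also applies, save a factor of about $\sqrt M$.

The lower bounds are fooling set arguments in the sense of [3]. Most of the work goes into showing that they are tight. Up to $M$ answers may travel along a branch of length up to $M$, and the automaton cannot afford to store both the answer and the position. It will store their sum. Displacing rows by offsets in this way comes from sparse table compression [12]. Behrend sets [2] prevent a run from mixing different answers, much as they exclude unwanted triangles in [11]. To recognize positions we use Robson's idea of combining a factor without short periods with a counter modulo a prime [10].

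We know of no earlier superlinear lower bound or subquadratic upper bound for this problem. Work on minimum consistent automata, such as [9], concerns the hardness of finding them when all negative examples are explicit, in which case linear size suffices. The closest extremal question is that of separating words by small automata [10,5,13]. It concerns two words. Here a single automaton has to tell up to $M$ positive examples from up to $M^n$ implicit negative ones.

## 2 N-ary Node Selecting Tree Transducers and Samples

We use the setting of [7]. Fix a finite nonempty alphabet $\Sigma$ and an arity $n\ge1$. Constants may depend on both, and logarithms are binary.

A binary tree is a label $a$ or a term $a(t_1,t_2)$. Its size is its number of nodes, and $t|_v$ is its subtree at node $v$. An $n$-ary query $q$ maps each tree $t$ over $\Sigma$ to a set $q(t)$ of $n$-tuples of nodes. A tuple is encoded by a *tuple tree* over $\Sigma\times\{0,1\}^n$. This is a copy of $t$ in which the $i$-th bit is set exactly at the $i$-th node of the tuple. We identify $t$ with its copy in which no bit is set.

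A tree automaton has states, final states, and rules $\alpha\to q$ and $\alpha(q_1,q_2)\to q$. Its *size* is the number of states plus the number of rules. It is *deterministic* if no two rules have the same left-hand side, and *unambiguous* if no tree has two successful runs. An *$n$-NSTT* is a tree automaton over $\Sigma\times\{0,1\}^n$ that accepts only tuple trees.

A *sample* is a finite set of pairs $(t,q(t))$ for one query $q$. Its trees $t$ are its *carriers*, and its size is $\sum_t(\mathrm{size}(t)+n|q(t)|)$. A tuple tree over a carrier $t$ is *positive* if its tuple belongs to $q(t)$. An $n$-NSTT is *consistent* with the sample if, among the tuple trees over carriers, it accepts exactly the positive ones.

**Definition 1.** *Let $\mathrm{dsize}_n(M)$ be the maximum, over all samples of size at most $M$, of the least size of a consistent deterministic $n$-NSTT. Define $\mathrm{dstates}_n(M)$ likewise for the number of states, and $\mathrm{usize}_n(M)$ for the size of unambiguous $n$-NSTTs.*

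**Theorem 1.** *For $n\ge2$, $\mathrm{dsize}_n(M)=\Theta(M^2/\log M)$. For $n=1$, it is $\Omega(M^2/\log^3M)$ and $O(M^2/\log M)$.*

**Theorem 2.** *For $n\ge1$, both $\mathrm{dstates}_n(M)$ and $\mathrm{usize}_n(M)$ are at most $M^{3/2}2^{O(\sqrt{\log M})}$. For $n\ge2$, $\mathrm{dstates}_n(M)=\Omega(M^{3/2})$. For $n\ge4$, there are samples of size at most $M$ on which every consistent $n$-NSTT, deterministic or not, has $\Omega(M^{3/2})$ states.*

## 3 Lower Bounds

One label $a$ suffices. We write $t\langle u_1,\dots,u_k\rangle$ for $a(\cdots a(a(t,u_1),u_2)\cdots,u_k)$, and $a^\ell$ for a sequence of $\ell$ leaves. The *comb* of height $\ell$ is $c_\ell=a\langle a^\ell\rangle$. We number the nodes of the leftmost branch $0,1,2,\dots$ from the leaf upwards. A tuple with fewer than $n$ components is completed by repeating its last component.

All samples in this section satisfy $|q(t)|\le2\,\mathrm{size}(t)$. If we let $q$ have no answers on other trees, they are samples of regular queries that obey one fixed linear bound.

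**Proposition 1.** *We have $\mathrm{dsize}_n(M)=\Omega(M^2/\log M)$ for $n\ge2$, and $\mathrm{dsize}_1(M)=\Omega(M^2/\log^3M)$.*

*Proof.* Let $J,K\ge2$ and $r=\lfloor\log J\rfloor+1$. For $1\le j\le J$ let $u_j=a\langle d_1,\dots,d_r\rangle$, where $d_h$ is $a(a,a)$ if bit $h$ of $j$ is set, and $a$ otherwise. Put $c_r\langle u_j\rangle$ into the sample. Its answers are the nodes $h\in[1,r]$ such that bit $h$ of $j$ is set. These examples have total size $O(J\log J)$.

A consistent deterministic automaton evaluates each $u_j$ to a state $p_j$. These states are pairwise distinct, because the answer sets are.

For $n\ge2$, add the carrier $a\langle a^K,u_1,\dots,u_J,a^K\rangle$ with answers $(i,K+J+i)$ for $1\le i\le K$. Let $q_{i,j}$ be the state at node $K+j-1$ in the run for the $i$-th answer. If $q_{i,j}=q_{i',j}$, then exchanging subtrees shows that $(i',K+J+i)$ is selected, so $i=i'$. The left-hand sides $(a,0^n)(q_{i,j},p_j)$ therefore give $KJ$ distinct rules. The sample has size $O(K+J\log J)$. Take $K=\Theta(M)$ and $J=\Theta(M/\log M)$.

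For $n=1$, add instead the carriers $a\langle a^K,u_1,\dots,u_J,a^h\rangle$ for $1\le h\le\lfloor\log K\rfloor+1$. The answers on the $h$-th carrier are the nodes $i\in[1,K]$ whose bit $h$ is set. Every $i$ is an answer on some carrier, so the state $q_{i,j}$ exists. It does not depend on $h$, and for fixed $j$ it determines all bits of $i$. Again there are $KJ$ rules. The sample has size $O((K+J\log J)\log K)$. Take $K=\Theta(M/\log M)$ and $J=\Theta(M/\log^2M)$. ∎

The same bounds apply to the running time of every learner that lists the rules of a consistent deterministic $n$-NSTT. No complexity assumption is needed.

**Proposition 2.** *The lower bounds of Theorem 2 hold, even if all carriers are combs.*

*Proof.* The carriers are $c_0,\dots,c_{6N}$. We use $O(N^2)$ answers and force $N^3$ states, so that $N=\Theta(\sqrt M)$ gives the claim. Throughout, $1\le i,j\le N$ and $0\le h<N$.

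For $n\ge2$, let $(i,i+j)$ be an answer on $c_\ell$ iff $\ell-i-j\in\{N,N+i,N+i+j\}$. Consider the state that a consistent deterministic automaton reaches on $c_{i+j+h}$ annotated by $(i,i+j)$. All extensions of this comb by $d\le3N$ steps are carriers. The state thus determines the set of those $d\le 3N$ that lead to acceptance, which is $\{N-h,N+i-h,N+i+j-h\}$. This set determines $(i,j,h)$.

For $n\ge4$, let $(i,\ i+j,\ i+j+N,\ 2i+j+N)$ be an answer on $c_{2i+2j+N}$. The successive distances between the leaf, the four selected nodes and the root are $i,j,N,i,j$. Fix a successful run for each answer, and let $q_{i,j,h}$ be its state at node $i+j+h$. Suppose that $q_{i,j,h}=q_{i',j',h'}$. Joining the lower part of the first run to the upper part of the second yields an accepted comb with distances $i,j,N+h-h',i',j'$. Its height is at most $6N$, so it must be positive. Hence $(i,j,h)=(i',j',h')$. ∎

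## 4 Marked Words and Blocks

The upper bounds follow from a statement about words. Consider a finite alphabet of *plain* and *marked* letters, where each marked letter has an underlying plain letter. Let $\bar x$ be the plain word underlying $x$. A *marking* of a plain word $w$ is a word $x$ with $\bar x=w$ and at most $n$ marked letters.

Word automata will be deterministic and may be partial. For each state we designate some plain letters as *special*, in such a way that all other plain letters lead to one and the same state, or all lead nowhere. The *cost* of the automaton is its number of states plus the number of pairs of a state and one of its special letters. We write $f\lesssim g$ for $f\le g\cdot2^{O(\sqrt{\log m})}$, with a constant that depends only on $n$.

**Proposition 3.** *Let $m\ge2$, and let $W$ be a set of plain words with $\sum_{w\in W}(|w|+1)\le m$. Let $P\supseteq W$ be a set of at most $m$ markings of words of $W$. There is a word automaton of cost $\lesssim m^{3/2}$ in which every $x\in P$ reaches a state that no other marking of a word of $W$ reaches.*

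The proof takes this section and the next. Append a fresh plain letter $\#$ to all words. Let $T$ be the tree of prefixes of $W\#$. The depth of a node $v$ is its length $|v|$, and the leaves are the words of $W\#$.

A *block* has a *spine*, which is a downward path of inner nodes of $T$. The first node of the spine is the *top*. The *exits* are the children of spine nodes that are not on the spine. A block also has a *budget* $B$ and an integer $L\ge1$ such that the top has depth at least $2L$. The *window* of a node is its suffix of length $2L$. A *false alarm* is a pair $(v,e)$ with equal windows, where $v$ is a spine node other than the top and $e$ is an exit.

**Lemma 1.** *The inner nodes of $T$ of depth at least $d=2\lceil\sqrt m\rceil$ can be partitioned into spines of blocks with the following properties.*

1. *A block with $k$ exits has $kL\le B$ and at most $B$ false alarms. Each false alarm $(v,e)$ has $|v|\ne|e|$.*
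2. *Along every branch of $T$, we have $\sum(B+\sqrt\ell)=O(\sqrt m\log m)$. The sum is over the blocks met by the branch, and $\ell$ is the number of nodes that the spine shares with the branch.*

*Proof.* Given $L$, call a node *periodic* if its window has a period at most $L$. Leaves are not periodic, since $\#$ occurs only once.

A node has at most one periodic child. Indeed, suppose that the windows $z\gamma$ and $z\gamma'$ have periods $\pi,\pi'\le L$. By the theorem of Fine and Wilf [6], a word of length at least $\pi+\pi'-1$ with periods $\pi$ and $\pi'$ has period $\gcd(\pi,\pi')$. This applies to $z$. Hence $\gamma=z[2L-\pi]=z[2L-\pi']=\gamma'$.

We proceed in rounds, starting at the inner nodes of depth $d$. In a round starting at $s$, let $b$ be the first node at or below $s$ that is a leaf or has several children. Put $L=\lceil|b|/\sqrt m\rceil$. Then $2L\le d$ and $L\le2|b|/\sqrt m$. Let $s'$ be the deepest nonperiodic node on the path from $s$ to $b$, or $s$ if there is none. The round creates up to two blocks.

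- If $s'\ne s$, a *first block* has the spine from $s$ to the parent of $s'$, with $\ell$ nodes say. Its only exit is $s'$. Occurrences of the window of $s'$ end more than $L$ positions apart, so there are at most $\ell/L$ false alarms, all above $s'$. Put $B=L+\ell/L$.
- If $b$ is not a leaf, a *second block* has the spine that starts at $s'$ and descends to a periodic child for as long as there is one. This spine contains $b$. There are $k\ge2$ exits, all below $b$. They are nonperiodic, so there is no false alarm. Put $B=kL$.

If $b$ is a leaf, then $s'=b\neq s$, so every round creates a block. New rounds start at those exits of the round's last block that are inner nodes. This gives the partition and property 1.

Fix a branch. Let $b_1,\dots,b_r$ be the nodes $b$ of its rounds, and let $k_i$ be the number of exits of the last block of round $i$. Of these exits, $k_i-1$ are off the branch and deeper than $b_i$. Taken over all rounds, the exits off the branch are pairwise incomparable, so they extend to distinct words of $W\#$. Thus $\sum(k_i-1)|b_i|\le m$. Only the last round can have $k_i=1$, whence
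$$\sum k_i|b_i|\le3m\qquad\text{and}\qquad\sum k_iL_i\le6\sqrt m.$$

For each block met, let $y$ be the depth of the exit taken by the branch. The intervals $(y-\ell,y]$ are disjoint, so $\sum\ell/y\le\sum_{j\le m}1/j=O(\log m)$. A first block of round $i$ has $y\le|b_i|$, and therefore $\ell/L\le\sqrt m\,\ell/y$. This bounds $\sum B$.

Finally, $y\le|b_{i+1}|$ in every round $i<r$, so $\sum y=O(m)$. The inequality $\sqrt\ell\le y/\sqrt m+\sqrt m\,\ell/y$ now bounds $\sum\sqrt\ell$. ∎

## 5 Crossing a Block with Shared Counters

We need Behrend's construction [2] in the following standard form.

**Lemma 2.** *For $N=2^c$ with $c\geq 1$, there is a set $H_N$ of $N$ integers in $[0,N2^{O(\sqrt c)}]$ in which $b_1+\dots+b_j=jb$ with $1\le j\le n+1$ implies $b_1=\dots=b_j=b$.*

*Proof.* Let $g=\lceil\sqrt c\rceil+2$, and let $D$ be the least integer with $D^{g-2}\ge gN$. The vectors in $\{0,\dots,D-1\}^g$ have at most $gD^2$ different norms, so $N$ of them lie on a sphere. Read them as integers in base $(n+1)D$. These are less than $((n+1)D)^g=N2^{O(\sqrt c)}$. Sums of at most $n+1$ of them have no carries, and strict convexity gives the claim. ∎

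Fix a block with top $s$, with $h$ spine nodes and with $k$ exits. A *passage* is a prefix $x$ of a word of $P\#$ such that $\bar x$ is an exit. Let $K\le m$ be the number of passages, and put
$$\ell(x)=|x|-|s|,\qquad\Lambda=\sum_x\sqrt{\ell(x)}.$$

The *rows* of a passage $x$ are its prefix $x_0$ of length $|s|$ and, in increasing order, its longer proper prefixes $x_1,\dots,x_r$ that end in a marked letter. Thus $r\le n$. The row $x_i$ has *level* $i$. The *events* of $x$ are $x_1,\dots,x_r$ and $x_{r+1}=x$, and the *parent* of $x_{i+1}$ is $\mathrm{par}(x_{i+1})=x_i$. Different passages may share rows. An event is determined by its parent, its length and its last letter, because the letters in between are plain and follow the spine.

**Lemma 3.** *There is a word automaton of cost $\lesssim B(K+h)+\Lambda$, with a state $[y]$ for each row $y$ of level 0 and each passage $y$, that behaves as follows. Let $x'$ be a marking of an exit whose prefix $x'_0$ of length $|s|$ is a row, and read the rest of $x'$ from $[x'_0]$. If $x'$ is a passage, the run ends in $[x']$. Otherwise it gets stuck. In neither case does it enter the state of a passage before the last letter. States of passages have no outgoing transitions.*

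*Proof.* The automaton combines a monitor, which notices exits, with a counter, which holds the position plus an offset that depends on the current row.

*The monitor.* Given a prime $p$, tag the $i$-th letter of each plain word with $i\bmod p$. The *patterns* are the tagged windows of the exits. Let $\mathrm{mon}(y)$ consist of $|y|\bmod p$ and the longest suffix of the tagged word $\bar y$ that is a prefix of a pattern. As in [1], $\mathrm{mon}(y\gamma)$ is a function of $\mathrm{mon}(y)$ and $\gamma$. A nonempty prefix of a pattern determines the residue, so there are at most $p+2kL$ values. A value *fires* if its second component is a whole pattern.

Choose $p$ uniformly among the first $\lceil8B\log m\rceil$ primes. Then $p\lesssim B$. A nonzero integer of absolute value at most $m$ is divisible by $p$ with probability at most $1/(8B)$. By the union bound or Markov's inequality, each of the following properties fails with probability at most $1/8$, for suitable constants.

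**(P1)** No false alarm $(v,e)$ has $|v|\equiv|e|\pmod p$. Consequently, the monitor fires at every exit and at no spine node below the top.

**(P2)** Let $\mathrm{wt}(x)$ be the number of distinct depths of exits that are congruent to $|x|$ modulo $p$. Then the sum $\omega$ of $\mathrm{wt}(x)$ over all passages is $O(K)$. Indeed, each term has expectation at most $1+k/(8B)\le2$.

**(P3)** A *risk* is a quadruple $(x,y,x',y')$ in which $y$ and $y'$ are events of the passages $x$ and $x'$, with lengths that are different but congruent modulo $p$. The sum of $\min(\ell(x),\ell(x'))$ over all risks is $O(\Lambda^2/B)$. Here we use $\min(\ell,\ell')\le\sqrt{\ell\ell'}$.

**(P4)** Call a plain letter special for a monitor value with residue $i$ if it occurs in some pattern with tag $i+1$. There are $O(B)$ pairs of a nonfiring value and a letter special for it.

To justify (P4), note first that the values with empty second component contribute at most $2kL$ pairs. The parents of all exits lie on one branch. A nonempty proper prefix of a pattern is therefore described by its length and the depth $j$ at which it ends. There are at most $2kL$ such descriptions, and at most $2L$ for each $j$. A letter of a pattern is described by the node $v$ of $T$ to which it leads. There are at most $2kL$ such nodes, and at each depth at most one of them is not an exit. We must count the pairs with $|v|\equiv j+1\pmod p$. At most $4kL$ pairs have $|v|=j+1$. The expected number of the others is at most $(2kL)^2/(8B)\le B$.

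Fix a prime $p$ with all four properties.

*The offsets.* The weight $\mathrm{wt}(\rho)$ of a row $\rho$ is the total weight of the passages that have this row. Its *class* is $\lfloor\log\mathrm{wt}(\rho)\rfloor$. For a row $\rho$ of level $r$, write $\rho_0,\dots,\rho_r=\rho$ for the rows that are prefixes of it, and $c_0,\dots,c_r$ for their classes. Put $c_{-1}=\lfloor\log\omega\rfloor$, and regard all rows of level 0 as having a common parent.

Fewer than $N_i=2^{c_{i-1}-c_i+1}$ rows have the same parent and class as $\rho_i$. Give these rows distinct *digits* $b(\cdot)$ in $H_{N_i}$. A row $\rho$ is then determined by the classes and digits of $\rho_0,\dots,\rho_r$. By Lemma 2, there is a single $R$ with $1\le R\lesssim1$ such that $H_{N_i}\subseteq[0,RN_i]$ in all cases. Define
$$Z(\rho)=\{z\in\mathbb Z^{\{0,\dots,r\}}:\ |z_i|\le(n+1)RN_i\text{ for all }i\},$$
$$F(\rho)=\{|e|-|x|:\ x\text{ a passage with row }\rho,\ e\text{ an exit},\ |e|\equiv|x|\ (\mathrm{mod}\ p)\}.$$
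The product of the $N_i$ telescopes, so $|Z(\rho)|\le R'\omega/\mathrm{wt}(\rho)$ for some $R'\lesssim1$. Moreover, $0\in F(\rho)$ and $|F(\rho)|\le\mathrm{wt}(\rho)$.

Let $Q$ be the least prime greater than $2R'\omega+h+\Lambda/B$, and let $\theta=\lceil\log(4(n+1)m)\rceil$. Choose independent uniform multipliers $\lambda_{i,\tau}\in\mathbb Z_Q$ for $0\le i\le n$ and $1\le\tau\le\theta$. Level by level, give each row $\rho$ the least *index* $\tau(\rho)$ such that, with $\lambda_i=\lambda_{i,\tau(\rho_i)}$, no $z\in Z(\rho)$ with $z_r\ne0$ has $\sum_i\lambda_iz_i\in F(\rho)$ modulo $Q$.

Condition on the multipliers of the lower levels. Each such sum is uniform, since $0<|z_r|<Q$. The candidate indices thus fail independently, each with probability at most $|Z(\rho)||F(\rho)|/Q\le1/2$. There are at most $(n+1)m$ rows, so all of them receive an index with probability at least $3/4$. In that case,
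$$\sum_i\lambda_iz_i\notin F(\rho)\pmod Q\qquad\text{for all nonzero }z\in Z(\rho).\tag{1}$$
To see this, take the last $j$ with $z_j\ne0$ and use $F(\rho)\subseteq F(\rho_j)$.

The *profile* $\mathrm{prof}(\rho)$ is the sequence of classes and indices of $\rho_0,\dots,\rho_r$. There are $(\log m)^{O(1)}$ profiles. The *offset* of $\rho$ is
$$o(\rho)=\sum_{i=0}^r(r+1-i)\,\lambda_i\,b(\rho_i)\in\mathbb Z_Q.$$
Distinct rows with the same profile have distinct offsets, by (1) and $0\in F(\rho)$.

*Clashes.* The *key* of an event $y$ is
$$\big(\mathrm{prof}(\mathrm{par}\,y),\ \ \mathrm{mon}(y),\ \ |y|+o(\mathrm{par}\,y)\bmod Q,\ \ \text{last letter of }y\big).$$
Suppose that two distinct events have the same key. If they had equal lengths, their parents would have equal offsets, so the parents and then the events would coincide. Hence they form a risk, with any two passages of which they are events. Their lengths differ by less than $Q$, so their parents are distinct. These parents have the same classes, and thus different sequences of digits.

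Call a risk a *clash* if its two events have the same key. By the above, a clash requires a nontrivial linear equation in the multipliers to hold, for one of at most $\theta^{n+1}$ sequences of indices. A given risk therefore becomes a clash with probability at most $\theta^{n+1}/Q$.

For each clash, declare *bad* the one of its two passages with the smaller $\ell$, breaking ties arbitrarily. All other passages are *good*. By (P3), the sum of $\ell(x)$ over the bad passages has expectation $\lesssim\Lambda^2/(BQ)\le\Lambda$. (Count this sum as zero if some row has no index.) By Markov's inequality we can fix multipliers for which all rows have an index and this sum is $\lesssim\Lambda$. Distinct events of good passages now have distinct keys.

*The automaton.* There is a *private* state $[y]$ for each row of level 0, each passage, and each prefix of length at least $|s|$ of a bad passage. The *shared* states are the triples $(f,\mu,c)$ of a profile, a nonfiring monitor value and a counter $c\in\mathbb Z_Q$. For a proper prefix $y$ of a passage with $|y|>|s|$, put
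$$\mathrm{st}(y)=(\mathrm{prof}(\rho),\ \mathrm{mon}(y),\ |y|+o(\rho)),$$
where $\rho$ is the longest row that is a prefix of $y$. The transitions on a letter $\gamma$ are as follows.

- From $[y]$, where $y$ is not a passage, go to $[y\gamma]$ if this state exists. Failing that, go to $\mathrm{st}(y\gamma)$ if $y\gamma$ is a prefix of a passage.
- From $(f,\mu,c)$, let $\mu'$ be the updated monitor value. If $\gamma$ is plain and $\mu'$ does not fire, go to $(f,\mu',c+1)$. Otherwise *look up* the event $y$ of a good passage with key $(f,\mu',c+1,\gamma)$. If there is one, go to $[y]$ when $y$ is a passage, and to $\mathrm{st}(y)$ when it is a row.

There are no other transitions.

There are $\lesssim K+\Lambda$ private states. Their transitions follow the prefix tree of the $K$ passages, so they outnumber these states by at most $K$. We declare all plain letters on these transitions special. In a shared state, all plain letters that are not special in the sense of (P4) act alike. The shared states thus cost $\lesssim BQ\lesssim B(K+h)+\Lambda$.

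*Correctness.* A bad passage runs through private states only. A good passage $x$ runs through private states, then possibly through the states $\mathrm{st}(y)$ of its prefixes, and ends in $[x]$.

Now let $x'$ be any word as in the statement. The initial private states of its run name the prefix actually read, and the shared states carry the true monitor value. By (P1), the run cannot enter the state of a passage before the last letter. On the last letter it must enter one or get stuck. It remains to show that $x'=x$ if the run enters the state $[x]$ of a passage from a shared state.

Let $\mathrm{st}(y)$ be the first shared state of the run, where $y$ is a prefix of $x'$. List the rows that are prefixes of $y$, followed by the events looked up later, as $y_0,\dots,y_r,y_{r+1}=x$. For a member of the first kind put $j_i=|y_i|$. For one of the second kind, let $j_i$ be the position in $x'$ at which it is looked up. For $0\le i\le r$, the transitions give $\mathrm{prof}(\mathrm{par}\,y_{i+1})=\mathrm{prof}(y_i)$ and
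$$|y_i|+o(y_i)+j_{i+1}-j_i\equiv|y_{i+1}|+o(\mathrm{par}\,y_{i+1})\pmod Q.\tag{2}$$
In particular, $y_i$ has level $i$, and its profile is a prefix of that of $\mathrm{par}\,x$. At each level $l$, all these rows therefore use the same multiplier $\lambda_l$ and the same set $H_{N_l}$.

Write $b_l(y_i)$ for the digit of the row of level $l$ that is a prefix of $y_i$. Summing (2) over $i$ gives
$$|x'|-|x|\equiv\sum_{l=0}^r\lambda_lz_l\pmod Q,$$
where
$$z_l=\sum_{i=l}^r(i+1-l)\big(b_l(y_{i+1})-b_l(y_i)\big)=(r+1-l)\,b_l(x)-\sum_{i=l}^rb_l(y_i).$$
We have $z\in Z(\mathrm{par}\,x)$. Since $\mathrm{mon}(x')=\mathrm{mon}(x)$, we also have $|x'|-|x|\in F(\mathrm{par}\,x)$. Hence $z=0$ by (1).

Lemma 2 now yields $b_l(y_i)=b_l(x)$ for all $l\le i\le r$. So $y_i$ is the row $x_i$ of $x$. The offsets in (2) cancel, and $Q>h$ gives $j_i=|x_i|$ for all $i$. The words $x'$ and $x$ thus have the same prefix of length $|s|$ and the same letters at the positions $j_1,\dots,j_{r+1}$. All their other letters are plain and follow the spine. Therefore $x'=x$. ∎

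*Proof of Proposition 3.* Take a state $[y]$ for each prefix $y$ of length at most $d$ of a word of $P\#$, with the transitions of the prefix tree. This part costs $O(m^{3/2})$. Add the automata of Lemma 3 for all blocks, identifying private states with the same name. By induction along the blocks, a marking $x$ of a word of $W\#$ reaches $[x]$ if $x\in P\#$, and gets stuck otherwise.

Suppose that $x\in P$ and a marking $x'$ of a word of $W$ reach the same state. Then $x'\#$ reaches $[x\#]$, so $x'=x$.

Every passage is a prefix of a word of $P\#$. Lemma 1 therefore bounds the sum of $BK+\Lambda$ over all blocks by $|P|\cdot O(\sqrt m\log m)$. The spines are disjoint and every budget is $O(\sqrt m\log m)$, so the sum of $Bh$ is $O(m^{3/2}\log m)$ as well. ∎

## 6 Small Consistent n-NSTTs

We cut trees into words along their Strahler orders, which a bottom-up automaton can compute. A leaf has *order* 0. An inner node has the larger of the orders of its children if these differ, and their common order plus one otherwise. A tree of size at most $M$ has order at most $\log M$. A node is a *head* if it is the root or has smaller order than its parent.

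For a tree $u$ over $\Sigma\times\{0,1\}^n$ we define $\mathrm{word}(u)$. If $u$ is a leaf or its children have equal orders, this word has one letter, namely $u$ itself. If $u=\alpha(u_1,u_2)$ and $u_1$ has the larger order, then
$$\mathrm{word}(u)=\mathrm{word}(u_1)\cdot\alpha(\square,u_2),$$
where the context $\alpha(\square,u_2)$ is a single letter. The other case is symmetric. The word determines the tree. A letter is plain if no bit is set in it, and clearing all bits gives the underlying plain letter. As alphabet we take all letters with at most $2M+1$ nodes.

Given a sample of size at most $M$, let
$$W=\{\mathrm{word}(t|_v):\ t\text{ a carrier},\ v\text{ a head}\},$$
$$P=W\cup\{\mathrm{word}(u|_v):\ u\text{ a positive tuple tree},\ v\text{ a head}\}.$$
Each node of a carrier accounts for one letter in the word of one head, so $W$ has total length at most $M$. The heads at or above a node have distinct orders. Each answer therefore adds at most $n(1+\log M)$ words to $P$. Proposition 3 applies with $m=O(M\log M)$. Let $D$ be its automaton, and $D(x)$ the state reached on $x$.

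**Proposition 4.** *There is a consistent deterministic $n$-NSTT $A$ with at most $M^{3/2}2^{O(\sqrt{\log M})}$ states.*

*Proof.* The states are pairs $(i,s)$ of an order $i\le\log M$ and a state $s$ of $D$. A tree $u$ of order $i$ with $\mathrm{word}(u)\in P$ *names* the state $(i,D(\mathrm{word}(u)))$. By Proposition 3, a state has at most one name. We take the following rules, whenever their right-hand sides exist.

- $\alpha\to(0,D(\alpha))$.
- $\alpha(q_1,q_2)\to(i+1,D(\alpha(u_1,u_2)))$, if $q_1$ and $q_2$ have order $i$ and names $u_1$ and $u_2$.
- $\alpha((i,s),q_2)\to(i,s')$, if $q_2$ has order less than $i$ and name $u_2$, and the letter $\alpha(\square,u_2)$ leads from $s$ to $s'$. We also take the symmetric rules.

The final states are those named by positive tuple trees.

Let $u$ be a carrier or a tuple tree over a carrier. We claim that if a subtree $u|_v$ is evaluated at all, its state consists of its order and $D(\mathrm{word}(u|_v))$. This follows by induction. A child whose name is used by a rule is a head, so its word is a marking of a word of $W$. By Proposition 3, the name is the subtree at that child.

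If $u$ is a carrier or is positive, then the words of all its heads are in $P$, so all its subtrees are evaluated. Applying Proposition 3 at the root, a tuple tree over a carrier is accepted iff it is positive.

Finally, take the product with the automaton with $2^n$ states that checks that each bit is set exactly once. The result $A$ is an $n$-NSTT. ∎

*Proof of Theorem 1.* The lower bounds are Proposition 1. For the upper bound, keep only those rules of $A$ that are used on positive tuple trees. The result is still a consistent deterministic $n$-NSTT.

Choose $\sigma=\Theta(\log M)$ such that at most $M^{1/4}$ trees over $\Sigma\times\{0,1\}^n$ have size at most $\sigma$, and call these trees small. There are $O(1)$ leaf rules. A rule used at a node with a small child subtree is determined by its label, that subtree, its side, and the state of the other child. There are at most $M^{7/4+o(1)}$ such rules.

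In a given tree, the roots of the subtrees that are not small form an upper part with at most $M/\sigma$ leaves. This part has at most $M/\sigma$ branching nodes, and these are exactly the inner nodes without a small child subtree. There are at most $M$ positive tuple trees, so at most $M^2/\sigma$ rules are used at such nodes. The total size is $O(M^2/\log M)$. ∎

*Proof of Theorem 2.* By Propositions 2 and 4, only the upper bound on $\mathrm{usize}_n$ remains.

List the trees whose words are in $W$ as $u_1,\dots,u_J$, by increasing order. Here $J\le M$. Let $p_1,\dots,p_J$ be their states in $A$, which are distinct. Call a rule *passive* if it has the form $\alpha(q,p_j)\to q'$ or $\alpha(p_j,q)\to q'$, where no bit is set in $\alpha$ and $p_j$ has smaller order than $q$.

Keep all passive rules. Of the other rules, keep those used on carriers or on positive tuple trees. Each of these is determined by a word of $P$ together with its first position or one of its marked positions, so there are at most $(n+1)|P|$ of them. This gives a consistent deterministic $n$-NSTT $A_1$.

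Fix $q$, $\alpha$ and a side. The indices $j$ for which $p_j$ has smaller order than $q$ form an interval. Suppose that $g$ of them give a letter that is special for the $D$-component of $q$. All the others give the same target, or all give no rule. The indices that have a rule can therefore be partitioned into $O((g+1)\log M)$ dyadic intervals, with a constant target on each.

We build an automaton $A_2$ from $A_1$. For every dyadic interval $I\subseteq[1,J]$, add a nonfinal state $\langle I\rangle$. Replace the passive rules by one rule $\alpha(q,\langle I\rangle)\to q'$, or its mirror image, for each interval $I$ of the partitions above. Then, for every $I$ and $j\in I$, add a copy of the rule that $A_1$ uses at the root of $u_j$, with the same left-hand side and with target $\langle I\rangle$. There are $O(M\log M)$ copies. By the bound on the cost of $D$, the size of $A_2$ is at most $M^{3/2}2^{O(\sqrt{\log M})}$.

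A run of $A_2$ projects to a run of $A_1$: replace each state $\langle I\rangle$ by the target of the rule that was copied. So $A_2$ accepts only trees accepted by $A_1$. Conversely, the run of $A_1$ on a positive tuple tree lifts to $A_2$ from the root downwards. Wherever it uses a passive rule with $p_j$, the subtree on that side is $u_j$, so the required copy is available. Thus $A_2$ is a consistent $n$-NSTT.

Two successful runs of $A_2$ on one tree have the same projection, since $A_1$ is deterministic. They agree at the root, because interval states are not final. At every node, the state of $A_2$ and the projected rule determine the rule of $A_2$, since the intervals of each partition are disjoint. The two runs therefore agree everywhere, and $A_2$ is unambiguous. ∎

## Future Work

Small arities are not completely understood. For $n=1$, the bounds of Theorem 1 differ by a factor of $\log^2M$, and we have not determined the exponent for the number of states. For $n\le3$, unambiguous $n$-NSTTs might be polynomially smaller than $M^{3/2}$. Our upper bounds assert the existence of consistent automata and say nothing about how well these generalize. It would be useful to know whether a learner that returns unambiguous $n$-NSTTs can identify its target within time $M^{3/2+o(1)}$.
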